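# Model Divergence Maximizes the Margin: A Sharp Synchronization Threshold under Gradient Aggregation Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When data parallel workers receive independently corrupted copies of the averaged gradient, their replicas drift apart. Periodic parameter averaging removes this drift. We ask how it changes the model that is learned, and answer for linear classifiers trained with cross-entropy on separable data at any constant learning rate. Consider $M$ workers, $T$ iterations and $R$ synchronizations, with $T$ large relative to $M$. The time-averaged training error of each replica is $\Theta\big(T^{-1/2}(M^{-1/2}+\sqrt{\log(MR)/R})\big)$, so training succeeds even when the divergence is unbounded. The averaged model has a phase transition at $R\asymp M\log M$. Below this threshold, its direction converges to the maximum-margin classifier as $M$ grows. Above it, the direction is uniformly random among all classifiers that fit the data. When $R/(4M\log M)\to\tau$, the rescaled model converges to a reflected Brownian motion, started at the maximum-margin solution and run for time $\tau$. Consequently, no synchronization period gives both linear speedup and the maximum margin.

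## 1. Introduction

Data parallel training relies on every worker applying the same update. Silent hardware and communication errors break this requirement without stopping the job. Tang et al. (2026) model such errors as *gradient inconsistency*: each worker receives the averaged gradient plus its own Gaussian error. They show that the distance between replicas accumulates. Their system PAFT controls it by averaging the parameters every $H$ iterations. In their bounds, a smaller $H$ always helps, and its only price is communication.

However, those bounds assume that the loss has a minimizer. A classifier that can fit its training set has none under cross-entropy, and a whole cone of directions drives the loss to zero. The optimizer decides which direction is learned. Error-free gradient descent chooses the one of maximum margin (Soudry et al., 2018). This leads to the following question.

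*Which classifier is learned under gradient inconsistency, and does synchronization change it?*

In this work, we show that synchronization decides the answer, and that frequent synchronization destroys the margin. The mechanism is specific to this fault model. Replicas have different parameters but share one gradient, so when the worst replica approaches a decision boundary, all replicas are pushed away from it. The spread of the replicas thereby becomes a margin for their average. Synchronization removes this spread, but leaves the random walk of the average untouched.

We summarize our contributions as follows:

- We determine the training error of the replicas up to constants for every synchronization period (Theorem 3.3). Without synchronization, the time-averaged loss vanishes on separable data, and the expected loss diverges on all other data (Corollary 3.4).

- We identify the limit law of the averaged model below, at and above the threshold $R\asymp M\log M$ (Theorem 4.1). Linear speedup and margin maximization lie on opposite sides of it (Corollary 4.2).

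- We show that the effect is already present with few workers. With any fixed period, the averaged model misclassifies training data infinitely often. With four workers that never synchronize, it does so only finitely often (Theorem 4.4).

All proofs are in Appendix A.

## 2. Preliminaries

**Objective.** There are $N$ examples and nonzero vectors $z_1,\dots,z_n\in\mathbb R^d$ with $\|z_i\|\le1$. Nonempty sets $I_1,\dots,I_N$ partition $\{1,\dots,n\}$, and

$$F(\theta)=\frac1N\sum_{j=1}^N f(\theta;j),\qquad f(\theta;j)=\log\Big(1+\sum_{i\in I_j}e^{-\langle z_i,\theta\rangle}\Big).$$

Logistic regression has one vector $yx$ per example $(x,y)$. Multiclass cross-entropy has one vector $(e_y-e_k)\otimes x$ per wrong label $k$. A model *misclassifies* example $j$ if $\langle z_i,\theta\rangle\le0$ for some $i\in I_j$.

For $i\in I_j$, let $q_i(\theta)=e^{-\langle z_i,\theta\rangle-f(\theta;j)}$, so that $-\nabla f(\theta;j)=\sum_{i\in I_j}q_i(\theta)z_i$. We measure training error by

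$$\operatorname{err}(\theta)=\frac1N\sum_{i=1}^n q_i(\theta),$$

the mean probability assigned to wrong labels. The misclassified fraction is at most $2\operatorname{err}(\theta)$.

**Assumption 2.1.** *(Separability). There are a unit vector $u$ and $\gamma>0$ with $\langle z_i,u\rangle\ge\gamma$ for all $i$.*

This is assumed unless stated otherwise. Define the version space and the unit-margin region by

$$\mathcal V=\{x:\langle z_i,x\rangle\ge0\ \ \forall i\},\qquad \mathcal P=\{x:\langle z_i,x\rangle\ge\|z_i\|\ \ \forall i\}.$$

Let $\theta^\star$ be the point of $\mathcal P$ of least norm. Its direction maximizes the margin

$$\operatorname{mar}(\theta)=\min_i\frac{\langle z_i,\theta\rangle}{\|z_i\|\,\|\theta\|}.$$

Thus $\theta^\star$ is the hard-margin SVM of the normalized data. When all $\|z_i\|$ are equal, it has the usual SVM direction.

**Training with Inconsistent Gradients.** We study `PAFT-Sync` (Tang et al., 2026, Algorithm 1) with $\theta_0^m=0$ and any constant learning rate $\eta>0$. At iteration $t$, worker $m$ draws $B$ examples independently and uniformly, and computes their mean gradient $g_t^m$ at $\theta_t^m$. It then updates

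$$\theta_{t+1}^m=\theta_t^m-\eta(\bar g_t+\epsilon_t^m),\qquad \bar g_t=\frac1M\sum_{k=1}^M g_t^k,$$

where the errors $\epsilon_t^m\sim\mathcal N(0,\sigma^2I_d)$ are independent and $\sigma>0$. Whenever $H$ divides $t+1$, all replicas are then replaced by their average.

We write $T=RH$ and $\bar\theta_t=\frac1M\sum_m\theta_t^m$. The case $R=1$ averages only at the end, and $H=\infty$ never averages.

**Decomposition.** Put $s=\eta\sigma$ and

$$w_t=-\eta\sum_{r<t}\bar g_r,\qquad W_t^m=-\eta\sum_{r<t}\epsilon_r^m.$$

We extend the $W^m$ to independent Brownian motions with covariance $s^2tI_d$. Let $\underline t$ be the last synchronization time at or before $t$, or $0$ if there is none. Put $V_t^m=W_t^m-W_{\underline t}^m$. With bars denoting averages over workers,

$$\theta_t^m=w_t+\bar W_{\underline t}+V_t^m,\qquad \bar\theta_t=w_t+\bar W_t,\qquad \delta_t^m:=\theta_t^m-\bar\theta_t=V_t^m-\bar V_t. \tag{1}$$

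Constants $c,C>0$ depend only on the data, $\eta$, $\sigma$ and $B$, unless stated otherwise. These quantities stay fixed in all limits.

**Definition 2.2.** *(Reflected Brownian Motion). Let $\Xi$ be a standard Brownian motion in $\mathbb R^d$. Reflected Brownian motion in a closed convex set $Q$, started at $x\in Q$, is the process $X_t=x+\Xi_t+K_t\in Q$. Here $K$ is continuous with locally bounded variation $|K|$, and $K_0=0$. Moreover $dK_t=\nu_t\,d|K|_t$ for unit vectors satisfying $\langle y-X_t,\nu_t\rangle\ge0$ for all $y\in Q$.*

## 3. Analysis of the Diverged Replicas

### 3.1. Bounded Push and Bounded Violation

The shared update has the form

$$w_{t+1}-w_t=\sum_{m,i}\lambda_{t,i}^m z_i,\qquad 0\le\lambda_{t,i}^m\le\frac\eta M e^{-\langle z_i,\theta_t^m\rangle}. \tag{2}$$

We call $p_t=\sum_{m,i}\lambda_{t,i}^m\le\eta$ the *push*. Write $\Pi[r,t)=p_r+\dots+p_{t-1}$ and $\Pi_T=\Pi[0,T)$. Put $L_k=\log(1+2\eta nk)$ and $\Gamma_k=2L_k+\eta+1$.

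**Lemma 3.1** (Bounded Push). *Let $A\ge0$. Suppose that $\langle z_i,\theta_t^m-(w_t-w_r)\rangle\ge-A$ for all $i,m$ and $r\le t<r+k$. Then*

$$\gamma\,\Pi[r,r+k)\le\|w_{r+k}-w_r\|\le\frac{2A+\Gamma_k}{\gamma}.$$

Define the worst violation and the spread of the replicas toward boundary $i$ by

$$a_t=\max_{m,i}\big(-\langle z_i,\theta_t^m\rangle\big)_+,\qquad D_i(t)=\max_m\langle z_i,-\delta_t^m\rangle\ge0.$$

**Lemma 3.2** (Bounded Violation). *For all $M,H,t$ and $y\ge1$,*

$$\mathbb P(a_t>CMy)\le CM^3e^{-y}.$$

*In particular, $a_T^*=\max_{t\le T}a_t$ satisfies $\mathbb E a_T^*\le CM\log(2MT)$.*

**Remark.** However far apart the replicas are, none moves far past a decision boundary. By the definitions,

$$\langle z_i,\bar\theta_t\rangle\ge D_i(t)-a_t. \tag{3}$$

This inequality converts divergence into margin.

### 3.2. Convergence Analysis

Let $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\theta_t^m)$. By symmetry, it does not depend on $m$.

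**Theorem 3.3.** *(Training error of each replica.) For all $M,R,H\ge1$,*

$$\mathcal E_T\le\frac{3\sigma}{\gamma^2\sqrt T}\left(\sqrt{\frac{\log(2n)}M}+\sqrt{\frac{\log(2nMR)}R}\right)+\frac{\Gamma_T}{\gamma^2\eta T}.$$

*If $M,T\ge2$ and $M^3\log^2T\le cT$, then also*

$$\mathcal E_T\ge\frac c{\sqrt T}\left(\frac1{\sqrt M}+\sqrt{\frac{\log(MR)}R}\right).$$

**Remark.** The upper bound does not depend on the dimension. For fixed $M$, synchronization improves the error only by a constant factor.

**Corollary 3.4.** *Fix $M\ge2$ and $H=\infty$. Under Assumption 2.1, $\frac1T\sum_{t<T}F(\theta_t^m)=O_{\mathbb P}(T^{-1/2}\log T)$. If Assumption 2.1 fails, then $\mathbb EF(\theta_t^m)\ge c\sqrt t$.*

**Remark.** For this loss, separability is exactly what decides whether unbounded divergence causes training to fail.

## 4. The Model Selected by Periodic Synchronization

### 4.1. The Synchronization Threshold

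Two lengths compete. The extreme deviations of the replicas hold the average at distance about $s\sqrt{2H\log(MR)}$ from the decision boundaries. Meanwhile, the common error $\bar W$ moves it by about $s\sqrt{T/M}$. Our main result describes the outcome for every ratio of these lengths.

**Theorem 4.1.** *(Limit law of the averaged model.) Consider any sequence $(M,R,H)$ with $T=RH\to\infty$ and $M^3\log^2T/T\to0$.*

*(a) If $M\to\infty$ and $R/(4M\log M)\to\tau\in[0,\infty)$, then*

$$\frac{\bar\theta_T}{\eta\sigma\sqrt{2H\log(MR)}}\ \Longrightarrow\ X_\tau,$$

*where $X$ is reflected Brownian motion in $\mathcal P$ started at $\theta^\star$. For $\tau=0$, the limit is $\theta^\star$.*

*(b) If $R/(M\log(2M))\to\infty$, with $M$ bounded or not, then*

$$\frac{\bar\theta_T}{\eta\sigma\sqrt{T/M}}\ \Longrightarrow\ \mathcal N(0,I_d)\text{ conditioned on }\mathcal V.$$

*In particular, the limiting direction is uniform on the unit vectors of $\mathcal V$.*

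**Remark.** Part (b) includes every fixed $M$ and $H$, even $H=1$, and every $\sigma>0$. An arbitrarily small aggregation error eventually erases the preference for large margins, and synchronizing at every step does not prevent this. Part (a) shows that the divergence between replicas restores that preference. At the threshold, each synchronization period contributes $1/(4M\log M)$ units of diffusion time away from $\theta^\star$.

**Corollary 4.2.** *Let $d\ge2$, $M\to\infty$, $T\to\infty$ and $M^3\log^2T/T\to0$. Then:*

- *$\bar\theta_T/\|\bar\theta_T\|\to\theta^\star/\|\theta^\star\|$ in probability if and only if $R=o(M\log M)$.*
- *The replicas have linear speedup, $\mathcal E_T=O(1/\sqrt{MT})$, if and only if $R=\Omega(M\log M)$.*

### 4.2. A Fixed Number of Workers

Exact margin maximization uses $M\to\infty$. An approximate version needs far fewer workers.

**Proposition 4.3.** *Fix $M$, $R=1$ and $\alpha\in(0,1)$. As $T\to\infty$, with probability at least $1-2\alpha-2ne^{-M/8}-o(1)$,*

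$$\operatorname{mar}(\bar\theta_T)\ge\frac13\left(\frac{3\sqrt{\log(nM/\alpha)}}\gamma+\frac{\sqrt d+\sqrt{2\log(1/\alpha)}}{\sqrt M}\right)^{-1}.$$

**Remark.** Take $n=d$ orthonormal vectors $z_i$, whose best margin is $d^{-1/2}$, and take $M=\lceil16\log d\rceil$. Averaging once at the end gives margin at least of order $(d\log d)^{-1/2}$. With any fixed period, Theorem 4.1(b) gives the limiting margin $\min_i|G_i|/\|G\|$ for $G\sim\mathcal N(0,I_d)$. This is of order $d^{-3/2}$, so synchronization loses a factor of nearly $d$.

Let $U_T$ count the iterations $t\le T$ at which $\bar\theta_t$ misclassifies some example.

**Theorem 4.4.** *(Mistakes of the averaged model.) Fix $M$ and $H$, and allow constants to depend on them.*

*(a) If $H<\infty$, then $\mathbb EU_T=\Theta(\sqrt T)$, and $U_\infty=\infty$ almost surely.*

*(b) If $H=\infty$ and $M\ge2$, then for $t\ge2$,*

$$\mathbb P(\bar\theta_t\text{ misclassifies some example})\le C\left(\frac{\log^2t}{t}\right)^{(M-1)/2}.$$

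*In particular, $\mathbb EU_\infty<\infty$ for $M\ge4$.*

**Remark.** In (b), the average is evaluated but never written back to the workers. It can then make a mistake essentially only when all $M$ replicas are near the same boundary at once.

## 5. Related Works

**Aggregation Errors.** The fault model and algorithm are due to Tang et al. (2026). Their analysis, like that of Local SGD by Stich (2019), bounds the harm done by divergence. Their bound without synchronization grows with $T$ at a constant learning rate, and their guarantee with synchronization requires strong convexity. Amiri et al. (2020) and Wei & Shen (2021) prove convergence bounds for noisy model broadcasts. These results concern optimization error. To our knowledge, the classifier selected under gradient inconsistency has not been studied.

**Implicit Bias.** Convergence to the maximum margin is known for gradient descent (Soudry et al., 2018; Ji & Telgarsky, 2018), SGD (Nacson et al., 2019), and Local SGD with small learning rates (Zhu et al., 2024). There the norm grows logarithmically, and the margin comes from the exponential tail of the loss. Here the norm grows polynomially, and the margin comes from extremes of the errors. Gu et al. (2023) explain a different benefit of infrequent averaging, through a drift along a manifold of minimizers.

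**Replicas and Version Spaces.** The idea that perturbations or coupled replicas favor robust solutions appears in Xu et al. (2009), Baldassi et al. (2016) and Orvieto et al. (2023). The view of the SVM as the center of the largest ball in version space is classical (see Herbrich et al., 2001). Di Gennaro et al. (2026) obtain the Gaussian restricted to $\mathcal V$ as a limit of Bayesian posteriors. We obtain both objects from one training algorithm and locate the transition between them.

**Techniques.** Lemma 3.1 adapts the perceptron argument of Novikoff (1962). Lemma A.1 adapts the stability estimate of Tanaka (1979). Tracking a moving convex set is the sweeping process of Moreau (1977).

## 6. Limitations

**Model and Optimizer.** We treat linear classifiers, a common data distribution, isotropic Gaussian errors, and constant-rate SGD without weight decay. We prove nothing about deep networks or Adam, and we report no experiments. The results therefore do not contradict the training failures observed by Tang et al. (2026).

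**Asymptotics.** The data are fixed in Theorem 4.1, and small $\sigma$ requires large $T$ before the limit is visible. We do not claim that the growth condition on $T$, or the exponent and worker count in Theorem 4.4(b), are optimal.

## 7. Conclusion

On separable data, the synchronization period determines which classifier is learned under gradient inconsistency. Rare synchronization turns model divergence into the maximum margin. Frequent synchronization gives the replicas linear speedup and returns a uniformly random separator. Both changes occur at order $M\log M$ synchronizations, and a reflected Brownian motion describes the transition.

# Appendix

## A. Proof

### A.1. Bounded Push and Bounded Violation

For all real $y$ and $L$, we have $e^{-y}(y-L)_+\le e^{-L}$. By (2), any set $S$ of at most $k$ iterations therefore satisfies

$$\sum_{t\in S}\sum_{m,i}\lambda_{t,i}^m\langle z_i,\theta_t^m\rangle\le L_k\sum_{t\in S}p_t+\eta nk\,e^{-L_k}\le L_k\sum_{t\in S}p_t+\frac12. \tag{4}$$

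**Proof of Lemma 3.1.** Put $v_t=w_t-w_r$, $v=v_{r+k}$ and $\Pi=\Pi[r,r+k)$. Separability gives $\gamma\Pi\le\langle u,v\rangle\le\|v\|$.

By hypothesis, $\langle z_i,v_t\rangle\le\langle z_i,\theta_t^m\rangle+A$. Also $\|v_{t+1}-v_t\|^2\le\eta p_t$. Summing the increments of $\|v_t\|^2$ and using (4),

$$\|v\|^2\le(2A+2L_k+\eta)\Pi+1\le\frac{2A+2L_k+\eta}{\gamma}\|v\|+1.$$

If $\|v\|\ge1$, divide by $\|v\|$ and use $\gamma\le1$. If $\|v\|<1$, the bound is immediate. □

**Proof of Lemma 3.2.** Fix $t$. Let $\omega_k$ be the largest oscillation of any $\langle z_i,W^m\rangle$ on $[(t-k)_+,t]$. The Brownian maximal inequality gives

$$\mathbb P(\omega_k>x)\le2nM e^{-x^2/(8s^2k)}.$$

At each iteration $r$, select a worker and an example as a function of the past. If $a_r>0$, select them so that the worker misclassifies the example. Let $\chi_r$ indicate that this example is the first one in this worker's minibatch. The $\chi_r$ are independent Bernoulli$(1/N)$ variables. When $a_r>0$, we have $p_r\ge\eta\chi_r/(2MB)$.

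Choose a small constant $c_1$, then a large constant $C_1$, and put $k_0=\lceil C_1M^2y\rceil$. The tail bound above and the Chernoff bound, summed over $k$, show that with probability at least $1-CM^3e^{-y}$,

$$\omega_k\le\frac{c_1k}M\quad(k\ge k_0),\qquad \sum_{r=t-k+1}^{t-1}\chi_r\ge\frac k{4N}\quad(k_0\le k\le t).$$

Work on this event, and suppose $a_t>0$. Let $t-k$ be the last earlier time with zero violation. It exists because $a_0=0$.

For $t-k\le r\le t$, the vector $\theta_r^m-(w_r-w_{t-k})$ is a convex combination of the replicas at time $t-k$, plus at most one increment of $\bar W$ and one of $W^m$. Its inner product with each $z_i$ is therefore at least $-2\omega_k$. Lemma 3.1 and $\Gamma_k\le C\sqrt k$ give

$$\Pi[t-k,t)\le C_0(\omega_k+\sqrt k),\qquad a_t\le2\omega_k+\Pi[t-k,t),$$

where $C_0$ does not depend on $c_1$ or $C_1$.

If $k\ge k_0$, then

$$\frac{\eta k}{8MBN}\le\Pi[t-k,t)\le C_0\big(c_1+C_1^{-1/2}\big)\frac kM,$$

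which is false for our choice of constants. Hence $k<k_0$, and $a_t\le C(\omega_{k_0}+\sqrt{k_0})\le CMy$. A union bound over $t$ and integration of the tail give the bound on $\mathbb Ea_T^*$. □

### A.2. Convergence of the Replicas

**Proof of Theorem 3.3.** Given the past, $p_t$ has mean $\frac\eta M\sum_m\operatorname{err}(\theta_t^m)$. Thus $\mathcal E_T=\mathbb E\Pi_T/(\eta T)$.

By (1), Lemma 3.1 applies on $[0,T)$ with

$$A=\max_{i,\,t\le T}\langle z_i,-\bar W_t\rangle+\max_{i,m,\,t\le T}\langle z_i,-V_t^m\rangle.$$

The maximum of a Brownian motion with terminal variance $v$ has the law of $|\mathcal N(0,v)|$. The largest of $\ell$ such maxima therefore has mean at most $\sqrt{2v\log(2\ell)}$. Hence

$$\mathbb E\Pi_T\le\frac{2s\sqrt{2T\log(2n)/M}+2s\sqrt{2H\log(2nMR)}+\Gamma_T}{\gamma^2}, \tag{5}$$

which proves the upper bound.

For the lower bound, (1) and $\|w_t\|\le\Pi_T$ give

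$$\Pi_T+a_T^*\ge\max_{m,\,t\le T}\langle z_1,-\bar W_t-\delta_t^m\rangle. \tag{6}$$

The processes $\bar W$ and $(\delta^m)_m$ are independent and centered. By Jensen's inequality, deleting either one can only decrease the expected maximum.

Keeping $\bar W$ gives at least $c\sqrt{T/M}$. For $H\ge2$, the $MR$ Gaussian variables $\langle z_1,\delta_{kH-1}^m\rangle$ have pairwise $L^2$ distances at least $s\|z_1\|\sqrt{H-1}$. Keeping these gives at least $c\sqrt{H\log(MR)}$ by Sudakov's inequality. For $H=1$, that quantity is already $O(\sqrt{T/M})$.

Finally, $\mathbb Ea_T^*\le CM\log T$. This is absorbed when $M^3\log^2T/T$ is small enough. □

**Proof of Corollary 3.4.** For $x\ge0$, we have $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$. Hence

$$F(\theta_t^m)\le\big(1+\log(1+n)+a_t\big)\operatorname{err}(\theta_t^m).$$

The first claim follows from Lemma 3.2 and Theorem 3.3 with $R=1$.

If Assumption 2.1 fails, Gordan's theorem gives $\sum_i\alpha_iz_i=0$ with all $\alpha_i\ge0$ and, after relabeling, $\alpha_1>0$. Therefore

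$$NF(\theta)\ge\max_i(-\langle z_i,\theta\rangle)_+\ge c|\langle z_1,\theta\rangle|.$$

It follows that $F(\theta_t^1)+F(\theta_t^2)\ge c|\langle z_1,W_t^1-W_t^2\rangle|$. Take expectations and use symmetry. □

### A.3. Comparison with a Reflected Path

We use two published facts for $Q\in\{\mathcal V,\mathcal P\}$. Both sets are convex polyhedra that contain the ball of radius $\gamma$ around $x+u$ whenever they contain $x$.

**(F1)** For every continuous driving path, the reflection problem of Definition 2.2 has a unique solution. It depends continuously on the path, uniformly on compact intervals. The distance between two solutions with the same driving increments does not increase (Tanaka, 1979, Section 2).

**(F2)** The transition semigroup of reflected Brownian motion in $Q$ is symmetric with respect to Lebesgue measure (Fukushima & Tomisaki, 1996, together with uniqueness in F1).

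Interpolate $w$ linearly, and put $\bar\theta_t=w_t+\bar W_t$ for real $t$. Gaussian tail bounds give

$$\zeta:=\sup_{t\le T}\|\bar\theta_t-\bar\theta_{\lfloor t\rfloor}\|=O_{\mathbb P}(\sqrt{\log T}).$$

**Lemma A.1** (Comparison). *Let $t_1<t_2\le T$ be integers, and let $Q_t=\{x:\langle z_i,x\rangle\ge h_i(t)\ \forall i\}$. On $[t_1,t_2]$, let $Y_t=\bar W_t+K_t\in Q_t$, where $K$ is continuous with finite total variation $\|K\|_{\mathrm{TV}}$. Suppose that $dK_t=\nu_t\,d|K|_t$ with $\langle x-Y_t,\nu_t\rangle\ge0$ for all $x\in Q_t$. Suppose also that, for some $\Delta\ge0$ and all $i,t$,*

$$D_i(\lfloor t\rfloor)-\Delta\le h_i(t)\le\langle z_i,\bar\theta_{\lfloor t\rfloor}\rangle+\Delta.$$

*Then*

$$\|\bar\theta_{t_2}-Y_{t_2}\|^2\le\|\bar\theta_{t_1}-Y_{t_1}\|^2+2(\Delta+\zeta+L_T)\Pi_T+1+\frac{2(\Delta+\zeta)}\gamma\|K\|_{\mathrm{TV}}.$$

**Proof.** The difference $\bar\theta-Y=w-K$ has bounded variation, so

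$$\tfrac12\,d\|\bar\theta-Y\|^2=\langle\bar\theta-Y,dw\rangle+\langle Y-\bar\theta,dK\rangle.$$

For every $m$ and $i$,

$$\langle z_i,\bar\theta_t-Y_t\rangle\le\langle z_i,\theta_{\lfloor t\rfloor}^m\rangle+D_i(\lfloor t\rfloor)+\zeta-h_i(t)\le\langle z_i,\theta_{\lfloor t\rfloor}^m\rangle+\Delta+\zeta.$$

By (2) and (4), the first term integrates to at most $(\Delta+\zeta+L_T)\Pi_T+1/2$.

The point $\bar\theta_t+(\Delta+\zeta)u/\gamma$ belongs to $Q_t$. Hence $\langle Y_t-\bar\theta_t,\nu_t\rangle\le(\Delta+\zeta)/\gamma$, which bounds the second term. □

### A.4. Frequent Synchronization

**Proof of Theorem 4.1(b).** Put $\Lambda=s\sqrt{T/M}$. The hypothesis on $R$ implies $M\log(2MR)/R\to0$. Thus

$$\max_{i,\,t\le T}D_i(t)=O_{\mathbb P}\big(\sqrt{H\log(2MR)}\big)=o_{\mathbb P}(\Lambda).$$

By Lemma 3.2 and the growth condition, $a_T^*$, $\zeta$ and $L_T$ are also $o_{\mathbb P}(\Lambda)$. By (5), $\Pi_T=O_{\mathbb P}(\Lambda)$.

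Let $Y$ be the reflection of $\bar W$ in $\mathcal V$, started at $0$. By Brownian scaling, $Y_T/\Lambda$ has the law of $X_1^0$, where $X^x$ denotes reflected Brownian motion in $\mathcal V$ started at $x$. Scaling also gives $\|K\|_{\mathrm{TV}}=O_{\mathbb P}(\Lambda)$. By (3), Lemma A.1 applies with $h_i=0$ and $\Delta=o_{\mathbb P}(\Lambda)$. It yields $\bar\theta_T-Y_T=o_{\mathbb P}(\Lambda)$.

It remains to identify the law of $X_1^0$. Since $0$ and $2X_t^x$ both lie in $\mathcal V$, we have $\langle X_t^x,\nu_t\rangle=0$. Itô's formula then shows that $\|X^x\|^2$ is a squared Bessel process of dimension $d$. So $\|X_1^x\|$ has the law of $\|x+G\|$, where $G\sim\mathcal N(0,I_d)$.

For a compactly supported Lipschitz function $\psi$, F2 gives

$$\int_{\mathcal V\cap\{\|x\|\le r\}}\mathbb E\psi(X_1^x)\,dx=\int_{\mathcal V}\psi(x)\,\mathbb P(\|x+G\|\le r)\,dx.$$

The left integrand is Lipschitz by F1. Divide by the volume of the ball of radius $r$, and let $r\to0$. We obtain

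$$\mathbb P(G\in\mathcal V)\,\mathbb E\psi(X_1^0)=\mathbb E[\psi(G);\,G\in\mathcal V],$$

which is the claimed law. □

### A.5. Rare and Critical Synchronization

Assume the hypotheses of Theorem 4.1(a), and put

$$b=s\sqrt{2H\log(MR)},\qquad \tau_T=\frac{s^2T}{Mb^2}=\frac R{2M\log(MR)}.$$

Then $\tau_T\to\tau$, because $\log(MR)\sim2\log M$ when $\tau>0$. Moreover $R=O(M\log M)$, $H\to\infty$ and $b\ge c\sqrt{T/M}$. Consequently,

$$a_T^*+\zeta+\Gamma_T=o_{\mathbb P}(b),\qquad \Pi_T=O_{\mathbb P}(b). \tag{7}$$

Define the continuous increasing function

$$\beta(t)=\begin{cases}s\sqrt{2t\log M},&0\le t\le H,\\ s\sqrt{2H\log(Mt/H)},&H\le t\le T.\end{cases}$$

It satisfies $\beta(T)=b$. For $M\ge3$, it changes by at most $b/\sqrt H$ in one iteration.

**Lemma A.2** (Moving Boundary). *Uniformly over $i$ and integers $t\le T$,*

$$D_i(t)-o_{\mathbb P}(b)\le\|z_i\|\beta(t)\le\langle z_i,\bar\theta_t\rangle+o_{\mathbb P}(b).$$

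**Proof.** *Step 1: the left inequality.* We have $\max_t\|\bar V_t\|=O_{\mathbb P}(\sqrt{H\log(2R)/M})=o_{\mathbb P}(b)$. So we may replace $D_i(t)$ by $D_i'(t)=\max_m\langle z_i,-V_t^m\rangle$.

Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Up to a time $t\le H$, the maximum involves $M$ Brownian paths of duration $t$. Up to a time $t>H$, it involves at most $2Mt/H$ paths of duration at most $H$. In both cases, the maximal inequality gives

$$\mathbb P\Big(\max_{r\le t}D_i'(r)>\|z_i\|\big(\beta(t)+\varepsilon b\big)\Big)\le2(MR)^{-\varepsilon^2}.$$

Apply this at the $1/\varepsilon$ real times where $\beta$ is a positive multiple of $\varepsilon b$. With probability tending to one, $D_i'(t)\le\|z_i\|\beta(t)+2\varepsilon b$ for all $i$ and $t$. This proves the left inequality.

*Step 2: propagation.* For the right inequality, define

$$\phi(t)=\max_i\big(\|z_i\|\beta(t)-\langle z_i,\bar\theta_t\rangle\big)_+,\qquad \rho(r,t)=\frac{\beta(t)-\beta(r)}b+\tau_T\frac{t-r}T.$$

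Write $\bar W_t=b\,\Xi_{\tau_Tt/T}$ for a standard Brownian motion $\Xi$. Let $\varpi$ be its modulus of continuity on $[0,\tau+1]$. The oscillation of $\bar W$ on $[r,t]$ is at most $b\,\varpi(\rho(r,t))$.

For $r\le t'\le t$,

$$\theta_{t'}^m-(w_{t'}-w_r)=\bar\theta_r+(\bar W_{t'}-\bar W_r)+\delta_{t'}^m.$$

By Step 1, Lemma 3.1 therefore applies on $[r,t)$ with

$$A=\phi(r)+b\rho(r,t)+b\,\varpi(\rho(r,t))+o_{\mathbb P}(b).$$

Since $\phi(t)\le\phi(r)+\beta(t)-\beta(r)+\|\bar\theta_t-\bar\theta_r\|$, we obtain, uniformly over $r\le t$,

$$\phi(t)\le C\big(\phi(r)+b\rho(r,t)+b\,\varpi(\rho(r,t))\big)+o_{\mathbb P}(b). \tag{8}$$

*Step 3: one time.* We show that $\phi(t)=o_{\mathbb P}(b)$ for every deterministic sequence of integers $t\le T$. For fixed $\varepsilon\in(0,1)$ and large $\ell$, independent standard Gaussians satisfy

$$\mathbb P\Big(\max_{j\le\ell}G_j\le(1-\varepsilon)\sqrt{2\log\ell}\Big)\le e^{-\ell^\varepsilon}. \tag{9}$$

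This holds because each exceeds the threshold with probability $\ell^{-(1-\varepsilon)^2+o(1)}$. By passing to subsequences, it suffices to treat three cases.

(i) Suppose $t<H$. Then (9) with $\ell=M$ gives $D_i(t)\ge\|z_i\|\beta(t)-o_{\mathbb P}(b)$ for all $i$. Conclude by (3) and (7).

(ii) Suppose $H\le t\le H\log^2M$. Then

$$\beta(t)^2-\beta(H-1)^2\le2s^2(2H\log\log M+\log M)=o(b^2),$$

and $\tau_Tt/T\le(\log M)/M$. So $\rho(H-1,t)\to0$. Apply case (i) at $H-1$, followed by (8).

(iii) Suppose $t>H\log^2M$. Put $J=\lfloor\sqrt{\log M}\rfloor$ and $k=\lfloor t/(HJ^2)\rfloor$. Split the last $Jk$ complete periods before $t$ into $J$ consecutive groups of $k$ periods. They lie in $[t',t]$, where $t'=t-t/J-H$. Since $t'/t\to1$, we have $\rho(t',t)\to0$.

For each $i$, each group contains $Mk$ independent variables $\langle z_i,-V_{lH-1}^m\rangle$, one for each worker and period. Their variance is $s^2\|z_i\|^2(H-1)$, and $\log(Mk)\sim\log(Mt/H)$. Apply (9), take a union bound over the $nJ$ pairs, and use (3). For every group and every $i$, we obtain a time $r_i$ in that group with

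$$\langle z_i,\bar\theta_{r_i}\rangle\ge\|z_i\|\beta(t)-o_{\mathbb P}(b),$$

where the error is uniform over groups.

These times may differ with $i$. However, some group has total push at most $\Pi_T/J=o_{\mathbb P}(b)$. Within it, both $w$ and $\bar W$ move by $o_{\mathbb P}(b)$. At its last time $r$, all $n$ inequalities therefore hold together, and $\phi(r)=o_{\mathbb P}(b)$. Now apply (8).

*Step 4: all times.* The total length $\rho(0,T)$ is bounded, and $\max_t\rho(t,t+1)\to0$. For fixed $\varepsilon$, choose $O(1/\varepsilon)$ deterministic integer times, from $0$ to $T$, with consecutive $\rho$-distances at most $\varepsilon$. Step 3 and (8) give

$$\max_{t\le T}\phi(t)\le Cb\big(\varepsilon+\varpi(\varepsilon)\big)+o_{\mathbb P}(b).$$

Let $\varepsilon\to0$. □

**Proof of Theorem 4.1(a).** Put $t_1=T$ if $\tau=0$, and $t_1=MH$ if $\tau>0$. In both cases, eventually $t_1\le T$, and we have $\beta(t_1)/b\to1$ and $\tau_Tt_1/T\to0$. In particular, $\sup_{t\le t_1}\|\bar W_t\|=o_{\mathbb P}(b)$.

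Apply Lemma A.1 on $[0,t_1]$ with

$$h_i(t)=\langle z_i,\bar W_t\rangle+\|z_i\|\beta(t),\qquad K_t=\beta(t)\theta^\star.$$

For $t>0$, we have $Q_t=\bar W_t+\beta(t)\mathcal P$. The condition on $\nu_t$ holds because $\langle x-\theta^\star,\theta^\star\rangle\ge0$ for all $x\in\mathcal P$. Lemma A.2 allows $\Delta=o_{\mathbb P}(b)$, and $\|K\|_{\mathrm{TV}}\le b\|\theta^\star\|$. By (7),

$$\bar\theta_{t_1}=b\theta^\star+o_{\mathbb P}(b).$$

This completes the case $\tau=0$.

For $\tau>0$, let $X$ be the reflected Brownian motion in $\mathcal P$ started at $\theta^\star$ and driven by $\Xi$. Put $Y_t=bX_{\tau_Tt/T}$. By continuity, $Y_{t_1}=b\theta^\star+o_{\mathbb P}(b)$.

Apply Lemma A.1 on $[t_1,T]$ with $h_i=b\|z_i\|$. On this interval $\beta=b-o(b)$, so Lemma A.2 again allows $\Delta=o_{\mathbb P}(b)$. The total variation is $O_{\mathbb P}(b)$. Hence $\bar\theta_T/b=X_{\tau_T}+o_{\mathbb P}(1)$, and $\tau_T\to\tau$. □

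**Proof of Corollary 4.2.** If $R=o(M\log M)$, use Theorem 4.1(a) with $\tau=0$. Otherwise, $R/(4M\log M)\to\tau\in(0,\infty]$ along a subsequence.

If $\tau=\infty$, the limiting direction is uniform on a set of positive spherical measure, so it is not constant.

If $\tau<\infty$, choose an interior point $x$ of $\mathcal P$ off the ray through $\theta^\star$. The straight path from $\theta^\star$ to $x$ on $[0,\tau]$ stays in $\mathcal P$, so it is its own reflection. Brownian motion stays arbitrarily close to this path with positive probability. By F1, $X_\tau$ is near $x$ with positive probability. This proves the first claim.

By Theorem 3.3, linear speedup is equivalent to $\log(MR)/R=O(1/M)$. This is equivalent to $R=\Omega(M\log M)$. □

### A.6. A Fixed Number of Workers

**Proof of Proposition 4.3.** For each $i$,

$$\frac{D_i(T-1)}{s\|z_i\|\sqrt{T-1}}\ \overset{d}{=}\ \max_{m\le M}G_m-\bar G,$$

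where the $G_m$ are independent standard Gaussians. Each of the events $\{\max_mG_m<1\}$ and $\{\bar G>1/2\}$ has probability at most $e^{-M/8}$. Both $a_{T-1}$ and $\bar\theta_T-\bar\theta_{T-1}$ are $O_{\mathbb P}(1)$. By (3), with probability at least $1-2ne^{-M/8}-o(1)$,

$$\min_i\frac{\langle z_i,\bar\theta_T\rangle}{\|z_i\|}\ge\frac{s\sqrt T}3.$$

With probability at least $1-\alpha$, Lemma 3.1 applies with $A=s\sqrt{2T\log(nM/\alpha)}$. For large $T$, it gives $\|w_T\|\le3s\sqrt{T\log(nM/\alpha)}/\gamma$.

With probability at least $1-\alpha$, Gaussian concentration gives $\|\bar W_T\|\le s\sqrt{T/M}\,\big(\sqrt d+\sqrt{2\log(1/\alpha)}\big)$. Combine the three bounds. □

**Proof of Theorem 4.4(b).** Lemma 3.2 with $y=M\log t$ gives $a_t\le x:=C\log t$, except with probability $Ct^{-M}$.

Suppose that $a_t\le x$ and $\langle z_i,\bar\theta_t\rangle\le0$. By (3), $D_i(t)\le x$. The numbers $\langle z_i,\delta_t^m\rangle$ sum to zero, so they all lie in $[-x,(M-1)x]$. Hence

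$$|\langle z_i,W_t^m-W_t^1\rangle|\le Mx\qquad(m=2,\dots,M).$$

Given $W_t^1$, these $M-1$ events are independent. Each has probability at most $Mx/(s\|z_i\|\sqrt t)$. A union bound over $i$ gives the estimate, which is summable for $M\ge4$. □

**Proof of Theorem 4.4(a).** By (5) and monotonicity, $\mathbb E\Pi_T\le C\sqrt T$ for all $T\ge1$. If $\bar\theta_t$ misclassifies an example, so does some replica, and that replica has error at least $1/(2N)$. Thus $\mathbb EU_T\le C\,\mathbb E\Pi_{T+1}\le C\sqrt T$.

For the lower bound, we show that most of the push occurs while the average is near a boundary. Put $y_{t,i}=\langle z_i,\bar\theta_t\rangle$. Its increment is a fresh nondegenerate centered Gaussian plus a term of magnitude at most $p_t$. For every level $l$,

$$\mathbb E|y_{t+1,i}-l|\ge\mathbb E|y_{t,i}-l|+c\,\mathbb P(|y_{t,i}-l|\le1)-\mathbb Ep_t.$$

Summing over $t$ gives, uniformly in $l$,

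$$\sum_{t<T}\mathbb P(|y_{t,i}-l|\le1)\le C\big(\mathbb E|y_{T,i}|+\mathbb E\Pi_T\big)\le C\sqrt T.$$

Summing over levels, for every real $\kappa$,

$$\sum_{t<T}\mathbb E\big[e^{-y_{t,i}};\,y_{t,i}>\kappa\big]\le Ce^{-\kappa}\sqrt T. \tag{10}$$

By (2), $p_t\le\eta\sum_ie^{D_i(t)-y_{t,i}}$. The variable $\langle z_i,w_{\underline t}+\bar W_t\rangle$ is independent of $D_i(t)$ and differs from $y_{t,i}$ by at most $\eta H$. Also $\mathbb Ee^{D_i(t)}\le C$. Therefore

$$\mathbb E\big[e^{D_i(t)-y_{t,i}};\,y_{t,i}>\kappa\big]\le C\,\mathbb E\big[e^{-y_{t,i}};\,y_{t,i}>\kappa-2\eta H\big].$$

Let $S_T$ count the times $t<T$ with $\min_iy_{t,i}\le\kappa$. Let $\Pi_T'$ be the total push at the other times. Using (10),

$$\Pi_T\le\eta S_T+\Pi_T',\qquad \mathbb E\Pi_T'\le Ce^{-\kappa}\sqrt T. \tag{11}$$

On the other hand, (6) gives $\Pi_T\ge\max_{t\le T}\langle z_1,-\bar W_t\rangle-a_T^*$. After division by $\sqrt T$, the right side converges in law to a positive multiple of $|\mathcal N(0,1)|$. By (11) and Markov's inequality, for each $\varepsilon\in(0,1)$ there are $\kappa$ and $c_\varepsilon>0$ such that

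$$\mathbb P(S_T\ge c_\varepsilon\sqrt T)\ge1-\varepsilon\qquad\text{for all large }T.$$

Each time counted by $S_T$ is followed by a mistake with conditional probability at least $c_\kappa>0$, since a Gaussian increment below $-\kappa-\eta$ suffices. Hence $\mathbb EU_T\ge c\sqrt T$.

Finally, $S_\infty=\infty$ with probability at least $1-\varepsilon$. On this event, the conditional Borel–Cantelli lemma gives $U_\infty=\infty$ almost surely. Let $\varepsilon\to0$. □
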